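# Shrinkage Estimation under Markovian Dependence: A Short Proof of Optimality with a Corrected Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gang, Mukherjee and Sun (2020) proposed a kernel-based Tweedie estimator for normal means driven by a two-state hidden Markov chain. Their main theorem asserts that it attains the risk of an oracle that observes the hidden states. We show that, for fixed distinct priors, no estimator does so. We then give a short, self-contained proof of a corrected theorem. Under a quantified form of their initialization assumption, the estimator attains the Bayes risk for all the bandwidths and prior supports that they allow. When the risk of the state oracle is bounded away from zero, it also attains that risk whenever any estimator can.

## 1 Introduction

Tweedie's formula reduces the estimation of normal means to the estimation of a score function (Robbins, 1956; Efron, 2011). For independent observations, Zhang (1997) and Brown and Greenshtein (2009) proved the asymptotic optimality of kernel implementations. Another approach bounds the score error by a Hellinger distance; see Jiang and Zhang (2009) and Chen and Wu (2026). Under dependence, Sun and Cai (2009) and Abraham et al. (2022) studied multiple testing in hidden Markov models (HMMs), and Han and Zhang (2026) studied correlated noise with a coordinatewise benchmark.

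Gang, Mukherjee and Sun (2020), hereafter GMS, combined Tweedie's formula with a nonparametric Baum–Welch algorithm. Their Theorem 1 claims that the risk of the resulting estimator, divided by that of an oracle knowing the states, tends to one. Their sketch is the only proof we know of. It uses a lemma on weighted kernel estimators and adapts two lemmas of Brown and Greenshtein (2009), by way of an independent copy of the sample and Bernstein's inequality.

**We do not prove that theorem as printed, because it is vacuous when read literally and false when read as intended.** Its Assumption A2 asks a Gaussian convolution to have bounded support, which never happens. If the support condition is placed on the prior instead, the conclusion fails for every fixed pair of distinct priors and every estimator (Lemma 1). We prove the statement with the Bayes rule as benchmark, and we determine when the printed limit survives. We also give a precise form to the informal initialization assumption of GMS and repair their truncation formula. Both changes are stated where they are made.

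The proof has two main ingredients. First, one integration by parts, as in Koksma's classical inequality, converts sample averages into integrals for all Lipschitz functions at once. This deals with both the Markov dependence and the reuse of the data. Second, a clipped ratio is Lipschitz in its numerator and denominator once the error is multiplied by the denominator. Regions of low density therefore need no separate treatment. We also use the familiar stability of the forward–backward recursion. The closest result is that of De Castro et al. (2017, Propositions 2.1 and 2.2), and we prove the two-state version that we need.

Section 2 introduces the model and compares the two oracles. Section 3 recalls the estimator, Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Supplement.

## 2 Oracle estimators in a hidden Markov model

### 2.1 Model and notations

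Let $\theta_1,\dots,\theta_n\in\{0,1\}$ be a stationary Markov chain. Its transition matrix $A=(a_{jk})$ is fixed, with $a=\min a_{jk}>0$, and its stationary law is $\psi=(\psi_0,\psi_1)$. Given the chain, the means $\mu_i\sim g_{\theta_i}$ are independent. The priors $g_0,g_1$ have bounded support and may depend on $n$. We observe
$$X_i=\mu_i+Z_i,$$
where the $Z_i$ are standard normal and independent of each other and of $(\theta,\mu)$.

Write $\phi_h$ for the $N(0,h^2)$ density, and put
$$f_k=\phi_1*g_k,\qquad s_k=\frac{f_k'}{f_k},\qquad F_k=\psi_kf_k,\qquad f=F_0+F_1,\qquad r=\frac{f_1}{f_0+f_1}.$$
The HMM parameter is $\Lambda=(A,\psi,f_0,f_1)$. We use the norm $\|v\|_n^2=n^{-1}\sum_i v_i^2$ and the risk $R(\hat\mu)=\mathbb E\|\hat\mu-\mu\|_n^2$. Inside $\|\cdot\|_n$, a function stands for its values at $X_1,\dots,X_n$, and products are coordinatewise. The symbol $\asymp$ denotes equality up to positive factors bounded in terms of $A$.

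Let $p_i=\mathbb P(\theta_i=1\mid X)$, $q_i=1-p_i$ and $r_i=r(X_i)$. In log-odds form, the forward–backward recursion (Rabiner, 1989) reads
$$p_i=\frac{r_ie^{u_i+v_i}}{1-r_i+r_ie^{u_i+v_i}},\qquad u_{i+1}=\Phi(u_i,r_i,A),\qquad v_{i-1}=\Phi(v_i,r_i,A^\top),\tag{1}$$
where $u_1=\log(\psi_1/\psi_0)$, $v_n=0$ and
$$\Phi(u,r,A)=\log\frac{a_{01}(1-r)+a_{11}re^u}{a_{00}(1-r)+a_{10}re^u}.$$
Since $|u_i|,|v_i|\le\log(1/a)$, we have
$$p_i\asymp r_i,\qquad q_i\asymp 1-r_i.\tag{2}$$

### 2.2 The state oracle and the Bayes rule

By Tweedie's formula, $m_k(x)=x+s_k(x)$ equals $\mathbb E(\mu_i\mid X_i=x,\theta_i=k)$. GMS define two oracles:
$$\mu_i^{\sf OR}=\mathbb E(\mu_i\mid X,\theta)=m_{\theta_i}(X_i),\qquad \mu_i^{\sf Bayes}=\mathbb E(\mu_i\mid X)=q_im_0(X_i)+p_im_1(X_i).$$
Their theorem uses the first. The distance between the two is governed by
$$\Delta_n=\int\frac{f_0f_1}{f_0+f_1}\,(m_1-m_0)^2 .$$

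**Lemma 1.** *Every estimator $\hat\mu$ based on $X$, even one that uses $\Lambda$, satisfies*
$$R(\hat\mu)=R(\mu^{\sf Bayes})+\mathbb E\|\hat\mu-\mu^{\sf Bayes}\|_n^2,\qquad R(\mu^{\sf Bayes})-R(\mu^{\sf OR})\asymp\Delta_n .$$
*For fixed priors $g_0\ne g_1$ there is a $c>0$ such that, for all $n$ and all $\hat\mu$,*
$$R(\hat\mu)\ge R(\mu^{\sf OR})+c\ge(1+c)R(\mu^{\sf OR}).$$

This applies, for instance, to the first simulation scenario of GMS, where $g_0=\delta_0$ and $g_1$ is uniform on $[-9,9]$. No initialization, bandwidth or truncation can close the gap. The sketch of GMS overlooks it because it compares the fitted weights with $p_i$, whereas $\mu^{\sf OR}$ uses the weights $\theta_i$.

## 3 The data-driven estimator

GMS take $f_0$ to be Gaussian. As $g_0$ has bounded support, this forces $g_0=\delta_\nu$ for some $\nu$. From now on, therefore, $m_0=\nu$ and $s_0(x)=\nu-x$.

### 3.1 The Baum–Welch step

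A step of the algorithm takes an input $\bar\Lambda=(\bar A,\bar\psi,\bar f_0,\bar f_1)$ with $\bar f_0=N(\bar\nu,\bar\tau^2)$. It computes $\hat p_i$ and $\hat q_i=1-\hat p_i$ from (1), with $\bar\Lambda$ in place of $\Lambda$. It then sets
$$\hat f_1(x)=\frac{\sum_j\hat p_j\phi_h(x-X_j)}{\sum_j\hat p_j},\qquad \hat\nu=\frac{\sum_j\hat q_jX_j}{\sum_j\hat q_j}.$$
The remaining parameters are also updated, by formulas that we shall not need.

Below, $\bar\Lambda$ is the input to the last step, and $\hat p,\hat f_1,\hat\nu$ come from that step. Any stopping rule is allowed. If the algorithm is run to convergence, $\bar\Lambda$ is the limiting fixed point.

### 3.2 Truncation

Let $L=\sqrt{3\log n}$, $\hat s=\hat f_1'/\hat f_1$ and $[y]_K=\max\{-K,\min(y,K)\}$. The estimator is
$$\hat\mu_i^{\sf T}=\hat q_i\hat\nu+\hat p_i\,\hat m(X_i),$$
with either of the following choices of $\hat m$.

(a) $\hat m(x)=[x+\hat s(x)]_L$, provided the priors are supported in $[-L,L]$.

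(b) $\hat m(x)=x+[\hat s(x)]_L$, with no such proviso.

Choice (a) is the truncation that GMS describe in words; their formula has "max" where "min" is meant. It covers every fixed prior of bounded support. It cannot reach means beyond $L$, which their assumptions also permit. For those we use (b), which is formula (29) of Brown and Greenshtein (2009).

## 4 Asymptotic properties of the estimator

We keep the labels of GMS. Their Assumption A2 is not used.

**Assumption A1.** The chain is stationary, and its transition matrix is fixed and has positive entries.

**Assumption A4.** Both priors are supported in $[-S_n,S_n]$, where $n^{-\delta}S_n\to0$ for every $\delta>0$.

Under truncation (a) we take $S_n\le L$. Put $B=S_n+L$ and $I=[-B,B]$. The next lemma holds for all test functions simultaneously, so it applies to functions built from the data.

**Lemma 2.** *Under A1 and A4, the following holds with probability $1-O(n^{-1/5})$. All $X_i$ lie in $I$, and for $k=0,1$ and every Lipschitz function $\eta$ on $I$,*
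$$\Big|\frac1n\sum_i\mathbb P(\theta_i=k\mid X)\,\eta(X_i)-\int_IF_k\eta\Big|\le n^{-1/4}\big(\|\eta\|_\infty+\|\eta'\|_\infty\big).$$

Assumption A3 of GMS asks that the algorithm start near the truth and that a population criterion $Q$ increase along the iterations. It neither specifies the neighborhood nor fully defines $Q$. We take $Q$ to be their complete-data criterion, with expectation under the true model:
$$Q(\bar\Lambda)=\mathbb E\{\log\bar a_{\theta_1\theta_2}+\log\bar f_{\theta_1}(X_1)\},$$
where $\bar\Lambda$ is held fixed in the expectation. In terms of the Kullback–Leibler divergence,
$$Q(\Lambda)-Q(\bar\Lambda)=\sum_k\psi_k\big\{{\rm KL}(a_{k\cdot}\|\bar a_{k\cdot})+{\rm KL}(f_k\|\bar f_k)\big\}.\tag{3}$$

**Assumption A3 (quantified).** There are $c>0$ and $\varepsilon_n=o(h_n)$ such that, with probability $1-O(n^{-c})$, the initial solution satisfies $Q(\Lambda)-Q(\Lambda^{(0)})\le\varepsilon_n^2$ and $Q$ does not decrease from one input to the next.

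If the algorithm is stopped after its first step, we also require $\log f_1^{(0)}$ to be $n^{o(1)}$-Lipschitz on $I$. Later inputs have this property automatically. A3 assumes no accuracy of posterior probabilities or of derivatives. Both are established below.

**Lemma 3.** *Assume A1, A3 and A4. Let $h_n\to0$ and $n^\delta h_n\to\infty$ for every $\delta>0$. Then, for some $c>0$, with probability $1-O(n^{-c})$,*
$$\|\hat p-p\|_n=O(\varepsilon_n+h_n^2).$$

**Theorem 1.** *Assume A1, A3 and A4. Let $h_n\log n\to0$ and $n^\delta h_n\to\infty$ for every $\delta>0$. Then*
$$R(\hat\mu^{\sf T})-R(\mu^{\sf Bayes})=O\Big(\frac{\varepsilon_n^2}{h_n^2}+h_n\log n\Big)\longrightarrow0.\tag{4}$$
*In particular:*

*(i) If $\liminf R(\mu^{\sf Bayes})>0$, as holds for all fixed $g_0\neq g_1$, then $R(\hat\mu^{\sf T})/R(\mu^{\sf Bayes})\to1$.*

*(ii) If $\liminf R(\mu^{\sf OR})>0$, then $R(\hat\mu^{\sf T})/R(\mu^{\sf OR})\to1$ if and only if $\Delta_n\to0$. When $\Delta_n\not\to0$, no estimator has this limit.*

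**Remark 1.** The limit in (ii) is the one printed by GMS. It holds, for example, when $g_0=\delta_0$ and $g_1$ is uniform on $[S_n-1,S_n]$ with $S_n\to\infty$. Indeed $\Delta_n\le S_n^2\int\min(f_0,f_1)\to0$, while $R(\mu^{\sf OR})$ is a positive constant. Some condition on the denominator is unavoidable, since $R(\mu^{\sf OR})=0$ when $g_1$ is a point mass.

**Remark 2.** The scale $o(h_n)$ already appears in GMS, whose density bound tends to zero only if the bias of the weights is $o(h_n)$. Bias alone is not a sufficient measure of accuracy, however. An input with the true $A,\psi$ and with $\bar f_0=\bar f_1$ gives the unbiased weights $\hat p_i\equiv\psi_1$, and $\hat f_1$ is then the ordinary kernel estimator of $f$.

**Remark 3.** In Theorem 1, which allows any stopping rule, $\varepsilon_n=o(h_n)$ cannot be relaxed to $\varepsilon_n=O(h_n)$. The Supplement gives an example.

## 5 Discussion

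The estimator of GMS asymptotically removes the cost of not knowing $\Lambda$. The cost of not knowing the states is of order $\Delta_n$, and no estimator removes it.

Like the original statement, Theorem 1 is conditional on an assumption about the initialization and the ascent of $Q$. We do not verify it for the Dirichlet process initialization that GMS use in practice. Our A3 is one precise reading of theirs, and we do not settle whether a neighborhood of fixed size suffices when the algorithm is run to convergence. Lemma 1 does not depend on how A3 is read.

## Supplement

### Proof of Lemma 1

The two oracles are nested conditional expectations of $\mu$. Hence $\mu-\mu^{\sf OR}$, $\mu^{\sf OR}-\mu^{\sf Bayes}$ and $\mu^{\sf Bayes}-\hat\mu$ are orthogonal in $L^2$ (there is nothing to prove if $\hat\mu\notin L^2$). The middle vector has coordinates $(\theta_i-p_i)(m_1-m_0)(X_i)$. By (2), each has second moment
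$$\mathbb E\,p_iq_i(m_1-m_0)^2(X_i)\asymp\int f\,r(1-r)(m_1-m_0)^2\asymp\Delta_n .$$
If $\Delta_n=0$ then $s_0=s_1$, so $f_0=f_1$ and $g_0=g_1$. Finally, $R(\mu^{\sf OR})\le R(X)=1$. ∎

### Proof of Lemma 2

We have $\mathbb P(X_i\notin I)\le\mathbb P(|Z_i|>L)\le2n^{-3/2}$, so all $X_i$ lie in $I$ with probability at least $1-2n^{-1/2}$. For $x\in I$ let
$$D_k(x)=\frac1n\sum_i\mathbb P(\theta_i=k\mid X)\,\mathbf 1\{-B\le X_i\le x\}-\int_{-B}^xF_k .$$
This is the conditional expectation, given $X$, of the centered average of the indicators $\mathbf 1\{\theta_i=k,\,-B\le X_i\le x\}$. The observations are independent given the states, so the covariance of the $i$th and $j$th indicators is at most $|a_{00}+a_{11}-1|^{|i-j|}$. Conditioning does not increase variance, and therefore $\mathbb ED_k(x)^2\le C/n$.

By Markov's inequality, outside an event of probability $O(Bn^{-1/4})$,
$$|D_k(B)|+\int_I|D_k|\le n^{-1/4},\qquad k=0,1.$$
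When all $X_i$ lie in $I$, integration by parts shows that the difference in the lemma equals $\eta(B)D_k(B)-\int_I\eta'D_k$. ∎

### Conventions for the remaining proofs

We drop the index $n$, take $n$ large, and work on the event $\Omega$ where the conclusion of Lemma 2 and the conditions in A3 hold.

Call a quantity *negligible* if it is $O(n^{-c})$ for some $c>0$. Thus $\mathbb P(\Omega^c)$ is negligible. Since $B$ and $1/h$ are $n^{o(1)}$, multiplication by their powers preserves negligibility. We may enlarge $\varepsilon$ so that $\varepsilon\ge h^2$. Every negligible quantity is then $O(\varepsilon^2)$.

By A3, (3) and Pinsker's inequality,
$${\rm KL}(f_0\|\bar f_0)+{\rm KL}(f_1\|\bar f_1)=O(\varepsilon^2),\qquad|\bar A-A|=O(\varepsilon).\tag{5}$$
If $\bar\Lambda$ is a limit of iterates, (5) passes to the limit by lower semicontinuity of KL. The formula for the divergence between two normal laws then gives $\bar\nu-\nu\to0$ and $\bar\tau\to1$.

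Call a function *tame* if its supremum and Lipschitz constant on $I$ have a deterministic bound $n^{o(1)}$. For tame functions the error in Lemma 2 is negligible. Summing over $k$ gives the same for $n^{-1}\sum_i\eta(X_i)-\int_If\eta$.

If $G$ is a mixture of normal densities with means in $I$ and standard deviations at least $h$, termwise differentiation gives
$$|G'|\le2Bh^{-2}G,\qquad|G''|\le5B^2h^{-4}G\qquad\text{on }I.$$
Hence $s_0,s_1,\hat s$ are tame. So are $r$, $F_1/f$ and $\bar r=\bar f_1/(\bar f_0+\bar f_1)$, each being the logistic function of an $n^{o(1)}$-Lipschitz log ratio. Sums, products, absolute values and clippings preserve tameness. This covers every use of Lemma 2 below.

### Proof of Lemma 3

The chain rule for KL, followed by Pinsker's inequality for Bernoulli laws, gives
$${\rm KL}(f_0\|\bar f_0)+{\rm KL}(f_1\|\bar f_1)\ge2\int(f_0+f_1)(\bar r-r)^2 .$$
By (5) and Lemma 2, $\|\bar r-r\|_n=O(\varepsilon)$.

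Consider $\Phi$ on the compact box where $|u|\le\log(2/a)$, $r\in[0,1]$ and the matrix entries lie in $[a/2,1]$. It is smooth there. Its $u$-derivative vanishes for $r\in\{0,1\}$ and is otherwise a difference of two numbers in $(0,1)$. By compactness, $|\partial_u\Phi|\le\rho<1$ on the box.

Let $\bar u_i,\bar v_i$ be given by (1) under $\bar\Lambda$. Whatever $\bar\psi$ is, they lie in the box for $i\ge2$. So, for $2\le i<n$,
$$|\bar u_{i+1}-u_{i+1}|\le\rho|\bar u_i-u_i|+C|\bar r_i-r_i|+C\varepsilon .$$
Taking Euclidean norms and absorbing the term with $\rho$, we get
$$(1-\rho)\Big\{\frac1n\sum_{i\ge2}(\bar u_i-u_i)^2\Big\}^{1/2}\le C\big(n^{-1/2}+\|\bar r-r\|_n+\varepsilon\big)=O(\varepsilon).$$
The same argument, run backwards from $\bar v_n=v_n$, applies to $v$. By (1), $p_i$ is a Lipschitz function of $(r_i,u_i,v_i)$ on the relevant range. The index $i=1$ contributes at most $1/n$ to $\|\hat p-p\|_n^2$. Hence $\|\hat p-p\|_n=O(\varepsilon)$. ∎

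### Proof of Theorem 1

Let $K=3L$ under truncation (a) and $K=L$ under (b), and write $[\cdot]=[\cdot]_K$. In both cases, for $x\in I$,
$$|\hat m(x)-x|\le K,\qquad|\hat m(x)-m_1(x)|\le|[\hat s(x)]-s_1(x)|.\tag{6}$$
For (b) this is immediate. For (a) we have $|x|\le2L$, so $\hat m(x)=[x+[\hat s(x)]]_L$, and the outer clipping does not increase the distance to $m_1(x)\in[-L,L]$.

Let $\xi_k=|s_k-[s_k]|=(|s_k|-K)_+$. Since $s_k(x)=-\mathbb E(Z_i\mid X_i=x,\theta_i=k)$, Jensen's inequality gives $\int f_k\xi_k^2\le\mathbb E(|Z_1|-K)_+^2$, which is negligible. By Lemma 2,
$$\|q\xi_0\|_n+\|p\xi_1\|_n=O(\varepsilon).\tag{7}$$

**Step 1: the in-control state.** Put $y=(1-\bar r)\xi_0^2/4$. Integrating Young's inequality $\alpha y\le\alpha\log(\alpha/\beta)-\alpha+\beta e^y$ gives
$$\int f_ky\le{\rm KL}(f_k\|\bar f_k)+\int\bar f_k(e^y-1).$$
By convexity, $e^y-1\le(1-\bar r)(e^{\xi_0^2/4}-1)$. Also $(\bar f_0+\bar f_1)(1-\bar r)=\bar f_0$, and $\bar f_0(x)\le Ce^{-(x-\nu)^2/3}$. Summing over $k$ and using (5),
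$$\int(f_0+f_1)\,y\le O(\varepsilon^2)+C\int_{|t|>K}e^{-t^2/12}\,dt=O(\varepsilon^2).$$
As in (2), $\hat q_i\le C(1-\bar r_i)$ for $i\ge2$, and a single index contributes negligibly. Lemma 2 therefore gives $\|\hat q\xi_0\|_n=O(\varepsilon)$. With (7) and Lemma 3,
$$\|(\hat q-q)s_0\|_n\le K\|\hat p-p\|_n+\|\hat q\xi_0\|_n+\|q\xi_0\|_n=O(K\varepsilon).\tag{8}$$
By the definition of $\hat\nu$, then (8) and Lemma 2,
$$(\nu-\hat\nu)\,\frac1n\sum_i\hat q_i=\frac1n\sum_i\hat q_is_0(X_i)=\int_IF_0'+O(K\varepsilon).$$
The integral equals $F_0(B)-F_0(-B)$ and is negligible. By Lemmas 2 and 3, $n^{-1}\sum_i\hat q_i\to\psi_0$. Hence
$$|\hat\nu-\nu|=O(K\varepsilon).\tag{9}$$

**Step 2: the out-of-control state.** Define
$$\hat F(x)=\frac1n\sum_j\hat p_j\,\phi_h(x-X_j),\qquad\tilde F_k(x)=\frac1n\sum_j\mathbb P(\theta_j=k\mid X)\,\phi_h(x-X_j),$$
so that $\hat s=\hat F'/\hat F$. The functions $\phi_h(x-\cdot)$ and $\phi_h'(x-\cdot)$ are tame uniformly in $x$, and $F_k$ has negligible mass outside $I$. By Lemma 2, $\tilde F_k-\phi_h*F_k$ and its derivative are uniformly negligible.

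Next, $\|\phi_h*G-G\|_{L^1}\le h\|G'\|_{L^1}$ for $G=F_k$ and $G=F_k'$. The $L^1$ norms of $F_k'$ and $F_k''$ are at most those of $\phi_1'$ and $\phi_1''$. Thus
$$\int_I\big(|\tilde F_k-F_k|+|\tilde F_k'-F_k'|\big)=O(h).\tag{10}$$

For $b>0$, the number $b[\alpha/b]$ is the median of $-Kb$, $\alpha$ and $Kb$. Replacing $(\alpha,b)$ by $(\gamma,d)$, with $d>0$, moves it by at most $|\alpha-\gamma|+K|b-d|$. Since $|[\gamma/d]|\le K$, it follows that
$$b\,\big|[\alpha/b]-[\gamma/d]\big|\le|\alpha-\gamma|+2K|b-d|.\tag{11}$$

Put $w=(F_1/f)\,|[\hat s]-[s_1]|$ and $W=\int_Ifw^2$. Then $0\le w\le2K$, and (11) gives
$$fw\le|\hat F'-F_1'|+2K|\hat F-F_1|.$$
Multiply by $w$, integrate over $I$, and use (10) to replace $F_1$ by $\tilde F_1$:
$$
\begin{aligned}
W&\le\frac1n\sum_j|\hat p_j-p_j|\int_Iw(x)\Big(\frac{|x-X_j|}{h^2}+2K\Big)\phi_h(x-X_j)\,dx+O(K^2h)\\
&\le\|\hat p-p\|_n\Big(\frac1h+2K\Big)\Big\{\int_Iw^2(\tilde F_0+\tilde F_1)\Big\}^{1/2}+O(K^2h).
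\end{aligned}
$$
The second line is the Cauchy–Schwarz inequality in $(j,x)$ with weight $n^{-1}\phi_h(x-X_j)$. By (10), the integral in braces is $W+O(K^2h)$. As $Kh\to0$, Lemma 3 gives
$$W\le C(\varepsilon/h)(W+K^2h)^{1/2}+CK^2h,$$
and so $W=O(\varepsilon^2/h^2+K^2h)$.

By (2), $p_i\le C(F_1/f)(X_i)$. Combining this with (6), (7) and Lemma 2 applied to $w^2$, we obtain
$$\|p(\hat m-m_1)\|_n^2\le C\|w\|_n^2+O(\varepsilon^2)=O(\varepsilon^2/h^2+K^2h).\tag{12}$$

**Step 3: conclusion.** We have the identity
$$\hat\mu^{\sf T}-\mu^{\sf Bayes}=\hat q(\hat\nu-\nu)+(\hat q-q)s_0+(\hat p-p)(\hat m-X)+p(\hat m-m_1).\tag{13}$$
The first three terms have norm $O(K\varepsilon)=O(\varepsilon/h)$, by (9), (8), and Lemma 3 with (6). The last is bounded by (12). On $\Omega$, the squared norm of (13) is therefore $O(\varepsilon^2/h^2+h\log n)$.

Outside $\Omega$, we use that $\hat\nu$ is a weighted mean of the data. The norm of (13) is always at most $\max_j|Z_j|+2B$, whose fourth moment is $O(B^4)$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes negligibly to the expected squared norm.

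Lemma 1 now gives (4), and (i) follows. For (ii), Lemma 1 and the bounds $0<\liminf R(\mu^{\sf OR})$ and $R(\mu^{\sf OR})\le1$ show that $R(\hat\mu)/R(\mu^{\sf OR})\to1$ exactly when both $\Delta_n\to0$ and $\mathbb E\|\hat\mu-\mu^{\sf Bayes}\|_n^2\to0$. We have just proved the latter for $\hat\mu^{\sf T}$. ∎

### Proof of Remark 3

Take $a_{jk}=\psi_k$, $g_0=\delta_0$ and $g_1$ uniform on $[-9,9]$. Run one step from the true $\Lambda$, with $f_1$ replaced by $f_1(x)\{1+h\sin(x/h)\}$. This is a density because $f_1$ is even, and (3) is at most $h^2$.

Put $\pi=F_1/f$. Then $p_i=\pi(X_i)$ and $\hat p_i=\bar\pi(X_i)$, where, uniformly in $x$,
$$\bar\pi(x)=\pi(x)+h\,\pi(x)\{1-\pi(x)\}\sin(x/h)+O(h^2).$$
By Lemma 2, $\hat F-\phi_h*(f\bar\pi)$ and its derivative are negligible. Convolution with $\phi_h$ multiplies $\cos(x/h)$ by $e^{-1/2}$, and $f\pi(1-\pi)$ is Lipschitz. Hence, on $[-1,1]$,
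$$\hat m(x)-m_1(x)=e^{-1/2}\{1-\pi(x)\}\cos(x/h)+O(h).$$
Lemma 2 with $\eta(x)=(1-|x|)_+\cos^2(x/h)$ shows that the last term of (13) has norm bounded away from zero on $\Omega$. The proofs of Lemma 3 and Step 1 remain valid with $\varepsilon=h$, so the other three terms have norm $O(Kh)\to0$. The excess risk therefore does not tend to zero. ∎
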